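# Tight Instance-Wise Bounds for Active Information Acquisition in Linear Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a problem introduced by Zheng, Waggoner, Liu and Chen: approximately solve a linear program (LP) whose right-hand side $b\in\mathbb R^m$ is unknown and can be sampled one noisy coordinate at a time. Their sample bound for the Ellipsoid-UCB algorithm depends on the random path of that algorithm, and it can exceed the number of samples needed by a factor of nearly $m$. We replace it with a quantity $H$ that depends only on the instance and the tolerances.

(1) For every failure probability $\delta\le0.1$, every correct algorithm draws $\Omega(H\ln(1/\delta)+m)$ samples in expectation on every Gaussian instance.

(2) An efficient algorithm draws $O(H\ln(1/\delta))$ samples in expectation, plus a term that does not depend on $\delta$. That term is $\widetilde O(H+m)$ unless the optimal value bends sharply within the feasibility tolerance. For a fixed LP, such bending does not occur once the tolerance is small.

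(3) With equal noise levels, the algorithm is within a factor $\widetilde O(1+\sqrt{m/\ln(1/\delta)})$ of the lower bound on all instances. Up to logarithms, no algorithm achieves a smaller factor.

## 1 INTRODUCTION

A planner often knows the structure of an optimization problem better than its numbers. A manufacturer may know how much each product uses of each machine, while the capacity of a machine can only be measured through trial runs. Trials are noisy and expensive. Most machines will not be bottlenecks in the final plan, so the manufacturer would like to spend few trials on them.

Zheng et al. [2018] formalized this as *active information acquisition for linear optimization* (AIALO). In their unknown-$b$ case, an algorithm faces the program
$$\max_x\ c^Tx\quad\text{s.t.}\quad Ax\le b,\ x\ge0,$$
with $n$ variables and $m$ constraints. It knows $A$ and $c$, and it may request samples of any $b_i$, which have noise level $\sigma_i$. With probability $1-\delta$ it must return a point that is $\varepsilon_1$-optimal and violates no constraint by more than $\varepsilon_2$.

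The static approach estimates every $b_i$ to accuracy about $\varepsilon_2$. The main theorem of Zheng et al. shows that their Ellipsoid-UCB algorithm needs only
$$O\big(D\ln(m/\delta)\big),\qquad D=\sum_{i=1}^m\sigma_i^2/\Delta_i^2,\tag{1}$$
samples, up to an iterated-logarithm term. Here $\Delta_i\ge\varepsilon_2/2$ is the finest precision needed for constraint $i$ at *any* center visited by the ellipsoid method. A constraint far from the optimum is therefore charged in full if one feasible center happens to land on it. Zheng et al. ask for a lower bound that accounts for non-binding constraints. They also ask for a guaranteed improvement over the static approach when $m$ is large. We address both questions with a single complexity measure.

### 1.1 APPROACHES AND RESULTS

**A measure of the instance.** Suppose $x$ has slack $s_i(x)=b_i+\varepsilon_2-A_ix$ in constraint $i$. Confirming its feasibility takes about $\sum_i\sigma_i^2/s_i(x)^2$ samples. Suppose also that $x$ stays $\varepsilon_1$-optimal when every $b_i$ grows by $\rho\sigma_i$. Confirming its optimality then takes about $\rho^{-2}$ samples, given a suitable dual solution. We let $H$ be the smallest possible sum of these two costs.

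**Lower bound.** Every correct algorithm needs $\Omega(H\ln(1/\delta)+m)$ samples on every Gaussian instance (Theorem 4.1). The difficulty is that the algorithm may randomize over a continuum of correct answers. We handle this by averaging its better outputs into a single point.

**Upper bound.** Our algorithm, Slack-Path, visits only points whose slacks are cheap to measure. It first relaxes all constraints and then removes the relaxation in $O(\log m)$ halving steps. Theorem 4.3 gives its sample complexity. It matches the lower bound up to logarithmic factors whenever a curvature parameter $\kappa$ is bounded (Corollary 4.4). Every fixed LP has $\kappa\le3$ for all small enough $\varepsilon_2$. No uniqueness or nondegeneracy assumption is needed, and $\varepsilon_1=0$ is allowed.

**The remaining instances.** When $\kappa$ is large, finding a dual solution can cost much more than checking it. We determine this cost in the worst case. With a common noise level $\sigma$, the expected number of samples is
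$$O\Big(H\ln\frac1\delta\Big)+\widetilde O\Big(m+H+\min\Big\{\frac{H^2\varepsilon_2^2}{\sigma^2},\ \frac{m\sigma^2}{\varepsilon_2^2}\ln\frac1\delta\Big\}\Big)$$
(Corollary 4.5). The minimum in this bound is unavoidable, even with one variable (Theorem 4.2).

## 2 RELATED WORK

**Linear programs with unknown parameters.** The closest work is Zheng et al. [2018]. Besides (1), they prove a lower bound of $\Omega(n\ln(1/\delta)/\max\{\varepsilon_1,\varepsilon_2\}^2)$ on a particular family in which all constraints bind. We know of no later instance-wise bound for their unknown-$b$ problem at a fixed confidence level. Bei et al. [2015] study unknown constraints with a noiseless violation oracle. Gangrade et al. [2024] test feasibility when the constraint matrix is unknown. Das et al. [2026] identify a safe, nearly optimal policy when each sample reports on all constraints, and their optimality guarantee is asymptotic in $\delta$. These feedback models differ from ours.

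**Pure exploration with many correct answers.** Degenne and Koolen [2019] determine the sample complexity of problems with finitely many answers as $\delta\to0$. Poiani et al. [2026] extend this to infinite answer sets under regularity assumptions, using progressive discretization of the answer space in the general case. Our $H$ plays the role of their characteristic time. They obtain the exact leading constant, which we do not. Our bounds instead hold at each $\delta$, have an explicit second term, and are attained by solving LPs. The finite-confidence analysis of Poiani et al. [2025] does not cover infinitely many answers.

**Techniques we build on.** Searching at constant confidence and then verifying at high confidence is due to Karnin [2016]; see also Chen et al. [2017]. Gaps between moderate and high confidence in other bandit problems were shown by Simchowitz et al. [2017] and Chen et al. [2017]. Our search is in the spirit of inverse barriers [Carroll, 1961] and shifted barriers [Freund, 1991], with the barrier now measuring sampling cost. The lower bounds use the change-of-distribution lemma of Kaufmann et al. [2016], and Theorem 4.2 also uses the averaging argument of Auer et al. [2002].

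## 3 MODEL AND PRELIMINARIES

### 3.1 THE AIALO PROBLEM

An instance consists of a known matrix $A\in\mathbb R^{m\times n}$, a known vector $c$, a known nonempty bounded polytope $X\subset\mathbb R^n$, and an unknown $b\in\mathbb R^m$. Samples of $b_i$ are independent and $\sigma_i^2$-subgaussian with mean $b_i$. The vector $\sigma=(\sigma_1,\dots,\sigma_m)>0$ is known. The instance is *Gaussian* if the samples are $\mathcal N(b_i,\sigma_i^2)$. Inequalities between vectors are coordinatewise.

For $b'\in\mathbb R^m$ let
$$\mathrm{val}(b')=\max\{c^Tx:\ x\in X,\ Ax\le b'\}.$$
We call $b'$ *feasible* if this set is nonempty, and otherwise put $\mathrm{val}(b')=-\infty$. Sample bounds are stated for feasible $b$.

Let $\psi(y)=\max_{x\in X}(c-A^Ty)^Tx$. By LP duality,
$$\mathrm{val}(b')\le\psi(y)+y^Tb'\quad\text{for all }y\ge0,\tag{2}$$
with equality for some $y\ge0$ when $b'$ is feasible.

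Fix $\varepsilon_1\ge0$, $\varepsilon_2>0$ and $\delta\in(0,0.1]$, and write $L=\ln(1/\delta)$.

**Definition 3.1.** The *slack* of $x$ is $s(x)=b+\varepsilon_2\mathbf 1-Ax$. A point $x$ is *acceptable* if $x\in X$, $s(x)\ge0$ and $c^Tx\ge\mathrm{val}(b)-\varepsilon_1$.

Zheng et al. assume an optimal solution of norm at most a known $R$. Taking $X=[0,R]^n$, our upper bounds apply directly in their model.

### 3.2 ALGORITHM SPECIFICATION

**Definition 3.2.** An algorithm is *$(\delta,\varepsilon_1,\varepsilon_2)$-correct* if both of the following hold.

1. For every feasible $b$, it outputs an acceptable point with probability at least $1-\delta$.
2. For every $b$, it outputs an unacceptable point with probability at most $\delta$.

Zheng et al. require only the first condition. The second says that the algorithm does not endorse a badly violating point when the program is infeasible. Ellipsoid-UCB satisfies it, since it outputs only points that pass its feasibility test. Our algorithm satisfies both conditions, and we state what our lower bounds give under the first alone.

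For $u>0$ put $C(u)=\sum_i\sigma_i^2/u_i^2$. The routine $\mathrm{Est}(u,\eta)$ draws $\lceil2\sigma_i^2\ln(2m/\eta)/u_i^2\rceil$ fresh samples of each $b_i$ and returns the vector of means. It draws at most $m+2C(u)\ln(2m/\eta)$ samples. By the subgaussian tail bound, its output lies between $b-u$ and $b+u$ with probability at least $1-\eta$.

Finally, let
$$N=\sum_i\sigma_i^2/\varepsilon_2^2,\qquad M=\sum_i\sigma_i^2/\sigma_{\min}^2 .$$
Thus $N$ is the cost of the static approach without logarithms, and $M=m$ for equal noise levels. The notation $\widetilde O$ hides factors polynomial in $\ln(2M)$ and $\ln\ln(N+16)$. It never hides a dependence on $\delta$. All constants in $O$ and $\Omega$ are universal.

## 4 UNKNOWN CONSTRAINTS

For $x\in X$ with $s(x)>0$, let
$$F(x)=C(s(x))=\sum_{i=1}^m\frac{\sigma_i^2}{(b_i+\varepsilon_2-A_ix)^2}.$$

**Definition 4.1.** A *certificate* is a triple $(x,\rho,\theta)$ with $x\in X$, $s(x)>0$, $\rho>0$ and $\theta\in[0,1]$ such that
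$$\mathrm{val}(b+\rho\sigma+\theta\varepsilon_2\mathbf 1)\le c^Tx+\varepsilon_1 .$$
Its *cost* is $Q=F(x)+\rho^{-2}$. Let $H$ be the infimum of the costs of all certificates. Let $F^*$ be the infimum of $F(x)$ over acceptable $x$ with $s(x)>0$.

We have $0<F^*\le H$, where positivity holds because $X$ is bounded. The margin $\theta$ can be set to zero when computing $H$. It will govern how hard a certificate is to find.

### 4.1 LOWER BOUNDS

**Theorem 4.1 (Instance lower bound).** *On every feasible Gaussian instance, every $(\delta,\varepsilon_1,\varepsilon_2)$-correct algorithm draws*
$$\Omega\big(H\ln(1/\delta)+m\big)$$
*samples in expectation.*

*Suppose instead that only condition 1 of Definition 3.2 is required, and that some $x\in X$ has $Ax\le b-\Gamma\mathbf 1$ with $\Gamma>0$. Then the expected number of samples is $\Omega\big((H-4\sum_i\sigma_i^2/\Gamma^2)\ln(1/\delta)\big)$.*

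Every constraint contributes to $H$, whether it binds or not. The next result shows that no single algorithm attains this bound on all instances.

**Theorem 4.2 (Worst-case lower bound).** *Let $4\le k\le m/2$ be integers and let all noise levels equal $\sigma_0$. There are $k$ feasible Gaussian instances with one variable and the same $A,c,X$, each with $H=\Theta(k\sigma_0^2/\varepsilon_2^2)$, with the following property. Every algorithm satisfying condition 1 of Definition 3.2 draws*
$$\Omega\Big(\frac{\sigma_0^2}{\varepsilon_2^2}\min\{k^2,\ m\ln(1/\delta)\}\Big)$$
*samples in expectation on at least one of them.*

In these instances one of $k$ similar constraints is slightly tighter than the others. An algorithm must either locate it, or move to a point where $m-k$ further constraints are nearly tight. Both proofs are in Appendix B.

### 4.2 SLACK-PATH ALGORITHM

**Background.** Suppose some unknown point $x^*$ has $F(x^*)\le f$. We would like to find an equally good point with about $f$ samples. The right allocation of samples depends on the slacks of $x^*$, which we do not know.

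We therefore relax the constraints by $\lambda\sigma$ and sample according to the slacks of our *current* point. The midpoint of the current point and $x^*$ needs only half the relaxation. It also inherits half the slack of each point. The current point's share absorbs the estimation error, and the share of $x^*$ keeps the sampling cost below $4f$. So $\lambda$ can be halved repeatedly without the cost growing.

To make each step an LP, we use a polyhedron $U_f$ with
$$\{u>0:C(u)\le4f\}\ \subseteq\ U_f\ \subseteq\ \{u>0:C(u)\le9f\}.\tag{3}$$
Lemma C.1 constructs one from $O(m\ln(2m))$ linear inequalities.

**Algorithm and results.** Algorithm 1 carries out the halving. Algorithm 2 uses it both to find a candidate point and to decide where upper confidence bounds on $b$ must be accurate.

> **Algorithm 1: $\mathrm{Tighten}(f,\eta)$**
>
> Set $K=\lceil\log_2(6\sqrt m)\rceil$, $\lambda_k=2^{-k}\sqrt{m/f}$ and $u^0=\lambda_0\sigma$. For $k=1,\dots,K$:
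>
> 1. Set $b^k=\mathrm{Est}(u^{k-1}/4,\ \eta/K)-u^{k-1}/4$.
> 2. Let $(x^k,u^k)$ maximize $c^Tx$ subject to $x\in X$, $u\in U_f$ and $Ax+u\le b^k+\varepsilon_2\mathbf 1+\lambda_k\sigma$. If this LP is infeasible, return "none".
>
> Return $(x^K,u^K/2)$.

> **Algorithm 2: Slack-Path, with parameter $\eta\in(0,1/4]$**
>
> Set $g=\ln(2m)\ln(2m/\eta)$ and $\eta_j=\eta/(16j^2)$. For rounds $r=1,2,\dots$:
>
> 1. Set $B=2^rm$, $\ \ell=\ln\big(4mr^2/(\delta\eta)\big)$ and $W=Bg/(g+\ell)$.
> 2. *Candidate.* Let $(\hat x,u)=\mathrm{Tighten}(W,\eta_1)$.
> 3. *Upper bounds.* For each integer $j\ge1$ with $j^3\le2^r$, let $(x^{(j)},u^{(j)})=\mathrm{Tighten}(B/(4^jj^3),\eta_j)$. Unless the result is "none", set $\bar b^{(j)}=\mathrm{Est}(2^{-j-1}u^{(j)},\eta_j)+2^{-j-1}u^{(j)}$. Let $\bar b$ be the coordinatewise minimum of these vectors.
> 4. *Dual solution.* Find $y\ge0$ with $\psi(y)+y^T(\bar b+\sigma/\sqrt W)\le c^T\hat x+\varepsilon_1$. If $\hat x$ or $\bar b$ is undefined, or no such $y$ exists, go to the next round.
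> 5. *Test.* Let $p_i=\sigma_iy_i/\sigma^Ty$, with $p=0$ if $y=0$. Draw $\lceil8\ell\max\{\sigma_i^2/u_i^2,\ Wp_i\}\rceil$ fresh samples of each $b_i$, and let $\tilde b$ be their means. Output $\hat x$ and stop if
> $$A\hat x+u/2\le\tilde b+\varepsilon_2\mathbf 1\quad\text{and}\quad\psi(y)+y^T\big(\tilde b+\sigma/(2\sqrt W)\big)\le c^T\hat x+\varepsilon_1 .$$

**Theorem 4.3 (Slack-Path algorithm).** *Slack-Path is $(\delta,\varepsilon_1,\varepsilon_2)$-correct. For every feasible instance and every certificate $(x,\rho,\theta)$ with $\theta>0$ and cost $Q$, it draws*
$$O\left(Q\Big(\ln\frac1\delta+\ln\ln(Q+16)\Big)+\Big(m+Q+\frac{F(x)}{\theta^2}\Big)\ln(2m)\,\ln\frac{2m}{\eta}\,\ln^3\frac2\theta\right)$$
*samples, both in expectation and with probability at least $1-\eta$. Apart from elementary arithmetic, it only solves LPs of polynomial size, and their number obeys the same bound.*

The algorithm is not given the certificate, so the bound holds for the best one.

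*Proof Sketch.* **Correctness:** The test uses fresh samples, so an unacceptable candidate passes with probability at most $e^{-\ell}$. These probabilities sum to at most $\delta$.

**Number of samples:** Round $r$ costs $O(Bg)$ samples. Once $W$ exceeds a constant multiple of $Q$, step 2 finds a good candidate. By convexity, raising $b$ by an $\alpha$ fraction of the slack of a good point is little worse than raising it by $\alpha\varepsilon_2\mathbf 1$. Hence the bounds from step 3 with $2^{-j}\approx\theta/2$ are accurate enough for step 4 to succeed. The full proof is in Appendix C. ∎

To state the consequences, let $\varphi(t)=\mathrm{val}(b+t\mathbf 1)$. This function is concave, nondecreasing and piecewise linear for $t\ge0$. With $\varphi'(0)$ its right derivative, define
$$\kappa=1+\frac{\varepsilon_2\,\varphi'(0)}{\varepsilon_1+\varphi(\varepsilon_2/2)-\varphi(0)} .$$
If the denominator vanishes then so does the numerator, and we set $\kappa=1$. Both corollaries take $\eta=1/4$.

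**Corollary 4.4 (Bounded curvature).** *Every feasible instance has a certificate with $\theta=1/(8\kappa)$, $F(x)\le8F^*$ and $Q\le520\kappa^2F^*$. In particular, if $\kappa=O(1)$, then $H=\Theta(F^*)$ and the expected number of samples is*
$$O\big(H\ln(1/\delta)+(H+m)\ln^2(2m)+H\ln\ln(H+16)\big).$$

**Corollary 4.5 (All instances).** *On every feasible instance, the expected number of samples is*
$$O(HL)+\widetilde O\Big(m+H+\min\big\{H^2\varepsilon_2^2/\sigma_{\min}^2,\ NL\big\}\Big).$$
*This is at most $O(HL)+\widetilde O(m+H\sqrt{ML})$.*

**Discussion.** We have $\kappa\le3$ whenever $\varphi$ is linear on $[0,\varepsilon_2/2]$. For a fixed LP this holds for all small enough $\varepsilon_2$, whatever the value of $\varepsilon_1$. We also have $\kappa\le2$ whenever $\varepsilon_1\ge\varepsilon_2\|y^*\|_1$ for an optimal dual solution $y^*$, because (2) gives $\varphi'(0)\le\|y^*\|_1$. In these cases Theorem 4.1 and Corollary 4.4 determine the sample complexity of each Gaussian instance at each $\delta$, up to logarithmic factors. It is $F^*L+m$, and $F^*$ is the value of a convex program.

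For arbitrary instances with equal noise levels, Corollary 4.5 is within a factor $\widetilde O(1+\sqrt{m/L})$ of Theorem 4.1. To see that this factor is needed, let $L\le m/16$ and apply Theorem 4.2 with $k=\lceil\sqrt{mL}\rceil$ and $\sigma_0\ge\varepsilon_2\sqrt m$. Every algorithm then draws $\Omega(\sqrt{m/L}\,(HL+m))$ samples on one of the instances.

**Comparison to static approach.** We always have $H\le20N$ (Appendix C.4). Moreover, every optimal solution $x^\circ$ is acceptable, so
$$F^*\le\sum_i\frac{\sigma_i^2}{(b_i-A_ix^\circ+\varepsilon_2)^2}.$$
Fix an LP with unit noise and $d$ binding constraints at $x^\circ$. As $\varepsilon_2\to0$, the sum is $d/\varepsilon_2^2$ plus a bounded term, while $N=m/\varepsilon_2^2$. So Slack-Path performs, up to logarithms, as if it had been told which constraints bind. Zheng et al. observed this behavior for their algorithm in simulations.

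**Comparison to Ellipsoid-UCB.** Let $V_i(k)$ be the value of $A_ix-b_i$ at the $k$-th ellipsoid center. The gaps in (1) are
$$\Delta_i=\min_k\max\big\{|V_i(k)|,\ \max_lV_l(k)-V_i(k),\ \varepsilon_2/2\big\}.$$

**Proposition 4.6.** *Every run of Ellipsoid-UCB on a feasible instance that outputs an acceptable point has $F^*\le4D$. For each $m\ge2$ there is an instance with $n=1$ and $\kappa\le3$ on which every run started from the interval $X$ has $D=\Omega(m(H+m))$.*

*Proof.* Let $z$ be the output, which is one of the centers. At $z$ we have $V_i=\varepsilon_2-s_i(z)\le\varepsilon_2$ for all $i$, so $\Delta_i\le\max\{s_i(z),\varepsilon_2\}$. The midpoint of $z$ and an optimal solution is acceptable. Its $i$-th slack is at least $(s_i(z)+\varepsilon_2)/2\ge\Delta_i/2$, which gives $F^*\le4D$.

For the second claim take $\sigma_i=\varepsilon_2\sqrt m$, $R=4\varepsilon_2\sqrt m$, $X=[0,R]$ and $c=1$. Use the constraint $x\le3R/4$ and $m-1$ copies of $-x\le-R/2$. The first center is $R/2$, so each copy has $\Delta_i=\varepsilon_2/2$ and $D\ge4m(m-1)$. Since $\varphi$ is linear on $[0,R/4]$, we have $\kappa\le3$. Finally, $F^*\le F(3R/4)\le2m$, so $H=O(m)$ by Corollary 4.4. ∎

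Thus for bounded $\kappa$ we have $H=O(D)$, and the gain can be a factor of $m$ up to logarithms. Choosing $\eta=\delta$ in Theorem 4.3 gives a bound that holds with probability $1-\delta$, as (1) does. One can also keep both guarantees on every instance. Run the two algorithms with confidence parameter $\delta/2$, alternate their samples, and return the first point output.

## 5 DISCUSSION AND FUTURE WORK

We do not know whether the logarithmic factors in Theorem 4.3 are needed. One factor of $\ln m$ comes from the number of halving steps, and reusing samples across steps might reduce it.

For large $\kappa$ and moderate $\delta$, our bound is tight in the worst case over instances with a given $H$, in the range covered by Theorem 4.2. It need not be tight on each such instance.

It would also be interesting to treat an unknown matrix $A$. The halving argument uses the fact that the estimation error in a constraint is the same at every point, and this fails when $A$ is unknown.

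## A Change of Distribution Lemma

Let $\tau_i$ be the number of samples of $b_i$ that an algorithm draws, and let $\tau=\sum_i\tau_i$. Write $\mathrm{kl}$ for the binary relative entropy.

**Lemma A.1** (Kaufmann et al. [2016], Lemma 1). *Consider two Gaussian instances that differ only in their right-hand sides $b$ and $b'$. For any algorithm and any event $\mathcal E\subseteq\{\tau<\infty\}$ determined by its run,*
$$\sum_i\mathbb E_b[\tau_i]\frac{(b_i-b_i')^2}{2\sigma_i^2}\ \ge\ \mathrm{kl}\big(\Pr\nolimits_b(\mathcal E),\Pr\nolimits_{b'}(\mathcal E)\big).$$

The cited lemma assumes an almost surely finite stopping time. The form above follows by applying it to $\min\{\tau,t\}$ and $\mathcal E\cap\{\tau\le t\}$, letting $t\to\infty$, and using lower semicontinuity of $\mathrm{kl}$.

Let $c_0=\inf_{0<\delta\le0.1}\mathrm{kl}(0.2,\delta)/\ln(1/\delta)$. The ratio is continuous and positive, and it tends to $0.2$ as $\delta\to0$, so $c_0>0$. Therefore
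$$\Pr\nolimits_b(\mathcal E)\ge0.2\ \text{ and }\ \Pr\nolimits_{b'}(\mathcal E)\le\delta\quad\Longrightarrow\quad\sum_i\mathbb E_b[\tau_i]\frac{(b_i-b_i')^2}{2\sigma_i^2}\ge c_0L.\tag{4}$$

## B Proofs of the Lower Bounds

### B.1 Proof for Theorem 4.1

We may assume $\mathbb E_b\tau<\infty$. Slacks are always taken with respect to $b$.

**An averaged output.** Let $Z$ be the output and let $\mathcal G$ be the event that it is acceptable, so $\Pr_b(\mathcal G)\ge0.9$. Let $v$ be a median of $c^TZ$ given $\mathcal G$, and put $\mathcal G'=\mathcal G\cap\{c^TZ\ge v\}$. Then
$$\Pr\nolimits_b(\mathcal G')\ge0.45,\qquad\Pr\nolimits_b(c^TZ\le v)\ge0.45 .$$
Define $\bar x=\mathbb E_b[Z\mid\mathcal G']$. By convexity, $\bar x\in X$, $s(\bar x)\ge0$ and $c^T\bar x\ge v$.

**Feasibility.** Fix $i$ and $t>2s_i(\bar x)$. Given $\mathcal G'$, the variable $s_i(Z)$ is nonnegative with mean $s_i(\bar x)$. Markov's inequality gives $\Pr_b(s_i(Z)<t)\ge0.225$. Such an output is unacceptable for $b'=b-te_i$, so the event has probability at most $\delta$ under $b'$. By (4),
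$$\mathbb E_b\tau_i\ge2c_0L\sigma_i^2/t^2 .$$
Letting $t\downarrow2s_i(\bar x)$ shows that $s_i(\bar x)>0$ and $\mathbb E_b\tau_i\ge c_0L\sigma_i^2/(2s_i(\bar x)^2)$. Summing over $i$,
$$F(\bar x)\le2\,\mathbb E_b\tau/(c_0L).\tag{5}$$

**Optimality.** Take any $T>\mathbb E_b\tau$ and let $\rho=\sqrt{c_0L/T}$. Suppose that $\mathrm{val}(b+\rho\sigma)>c^T\bar x+\varepsilon_1$. Then every output with $c^TZ\le v$ is unacceptable for $b'=b+\rho\sigma$. By (4), $\rho^2\,\mathbb E_b\tau/2\ge c_0L$, which contradicts the choice of $\rho$.

So $(\bar x,\rho,0)$ is a certificate. Using (5) and letting $T\downarrow\mathbb E_b\tau$, we get $H\le3\,\mathbb E_b\tau/(c_0L)$.

**The term $m$.** Since $X$ is bounded, no point is acceptable for $b-te_i$ when $t$ is large. The event that the algorithm outputs a point without sampling $b_i$ has the same probability under $b$ and $b-te_i$. That probability is therefore at most $\delta$. Under $b$ a point is output with probability at least $1-\delta$, so $\mathbb E_b\tau_i\ge1-2\delta\ge0.8$. Summing over $i$ completes the first statement.

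**Condition 1 only.** The vector $b+\rho\sigma$ is feasible, and so is $b-te_i$ for $t\le\Gamma$. Hence the optimality step is unchanged, and the feasibility step applies to every $i$ with $2s_i(\bar x)<\Gamma$. The other indices contribute at most $4\sum_i\sigma_i^2/\Gamma^2$ to $F(\bar x)$. Thus $H\le3\,\mathbb E_b\tau/(c_0L)+4\sum_i\sigma_i^2/\Gamma^2$. ∎

### B.2 Proof for Theorem 4.2

Write $\varepsilon=\varepsilon_2$ and $\gamma=\varepsilon/\sqrt k\le\varepsilon/2$. Let $X=[0,2]$ and $c=1+\varepsilon_1\sqrt m$. The constraints are
$$\gamma x\le b_i\quad(i\le k),\qquad\varepsilon\sqrt m\,x\le b_i\quad(i>k).$$
Instance $0$ has $b_i=2\gamma$ for $i\le k$ and $b_i=2\varepsilon\sqrt m$ for $i>k$. For $1\le j\le k$, instance $j$ is the same except that $b_j=0$. The point $x=0$ is feasible in all of them. The theorem concerns instances $1,\dots,k$.

**The value of $H$.** In instance $j\ge1$, raising all right-hand sides by $\gamma$ leaves the constraint $x\le1$. So $(1,\gamma/\sigma_0,0)$ is a certificate. At $x=1$ the first $k$ slacks are at least $\varepsilon/2$ and the others are at least $\varepsilon\sqrt m$. Hence $H\le(4k+1+k)\sigma_0^2/\varepsilon^2$. At any $x\in X$ the first $k$ slacks are at most $2\varepsilon$, so $H\ge k\sigma_0^2/(4\varepsilon^2)$.

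Let $\mathcal H$ be the event that the algorithm outputs a point $x\ge2-1/\sqrt m$. In instance $0$ the optimum is at $x=2$, and by the choice of $c$ every acceptable point satisfies this inequality. So $\Pr_0(\mathcal H)\ge0.9$.

**Case 1: $\Pr_j(\mathcal H)\ge1/2$ for some $j\ge1$.** Fix $i>k$ and lower $b_i$ by $3\varepsilon$ in instance $j$. The program stays feasible because $m\ge8$. On $\mathcal H$, the output now has slack at most $-\varepsilon$ in constraint $i$, so it is unacceptable. By (4), $\mathbb E_j\tau_i\ge2c_0L\sigma_0^2/(9\varepsilon^2)$. There are at least $m/2$ such indices, so $\mathbb E_j\tau=\Omega(mL\sigma_0^2/\varepsilon^2)$.

**Case 2: $\Pr_j(\mathcal H)<1/2$ for all $j\ge1$.** We may assume that $T=\max_{j\ge1}\mathbb E_j\tau$ is finite. Let $t=\lfloor10T\rfloor$ and $\mathcal E=\{\tau\le t\}\setminus\mathcal H$. Markov's inequality gives $\Pr_j(\mathcal E)\ge0.4$ for all $j\ge1$, while $\Pr_0(\mathcal E)\le0.1$.

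Stop the algorithm after $t$ samples. In instance $0$, some index $j\le k$ is then sampled at most $t/k$ times in expectation. Lemma A.1, applied to instances $0$ and $j$, and Pinsker's inequality give
$$\frac tk\cdot\frac{(2\gamma)^2}{2\sigma_0^2}\ge2(0.3)^2 .$$
Hence $T\ge t/10\ge0.009\,k^2\sigma_0^2/\varepsilon^2$. ∎

## C Proofs for the Slack-Path Algorithm

### C.1 The Subroutine

**Lemma C.1.** *There is a polyhedron $U_f$ satisfying (3) that is described by $O(m\ln(2m))$ linear inequalities in $u$ and $m$ auxiliary variables.*

*Proof.* Let $P=\lceil\log_2\sqrt m\rceil$. On $[1/2,\infty)$, let $\chi$ interpolate $w^{-2}$ linearly between the points $1/2,1,2,\dots,2^P$, and let $\chi(w)=4^{-P}$ for $w\ge2^P$. Then $\chi$ is convex and has $P+2$ linear pieces.

On a piece $[a,2a]$, writing $w=ta$, we have $w^2\chi(w)=t^2(7-3t)/4\in[1,2]$. Thus
$$w^{-2}\le\chi(w)\le2w^{-2}+1/m\qquad(w\ge1/2).$$
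Put $w_i=u_i\sqrt f/\sigma_i$, so that $C(u)=f\sum_iw_i^{-2}$. Define $U_f$ by the conditions $w_i\ge1/2$ for all $i$ and $\sum_i\chi(w_i)\le9$.

The lower bound on $\chi$ gives the second inclusion in (3). If $u>0$ and $C(u)\le4f$, then every $w_i\ge1/2$ and $\sum_i\chi(w_i)\le8+1$. This gives the first inclusion. ∎

**Lemma C.2.** *$\mathrm{Tighten}(f,\eta)$ draws at most $K\big(m+288f\ln(2mK/\eta)\big)$ samples. Any pair $(x,u)$ it returns has $x\in X$, $u>0$ and $C(u)\le36f$. With probability at least $1-\eta$, both of the following hold.*

*(a) Any returned pair has $u\le s(x)$.*

*(b) If $x^*\in X$ has $s(x^*)>0$ and $F(x^*)\le f$, then a pair is returned and $c^Tx\ge c^Tx^*$.*

*Proof.* We have $C(u^0)=f$, and $C(u^k)\le9f$ for $k\ge1$ by (3). This gives the sample count and the bound $C(u^K/2)\le36f$.

With probability at least $1-\eta$, all calls to $\mathrm{Est}$ succeed. Then, for each step $k$ that is reached,
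$$b-u^{k-1}/2\le b^k\le b .\tag{6}$$
The upper bound in (6) and the constraints of the LP imply
$$Ax^k+u^k\le b+\varepsilon_2\mathbf 1+\lambda_k\sigma.\tag{7}$$

(a) Since $C(u^K)\le9f$, we have $u^K\ge\sigma/(3\sqrt f)\ge2\lambda_K\sigma$. By (7), $s(x^K)\ge u^K-\lambda_K\sigma\ge u^K/2$.

(b) We show by induction that the $k$-th LP is feasible and that $c^Tx^k\ge c^Tx^*$.

For $k=1$, consider the pair $(x^*,s(x^*))$. We have $s(x^*)\in U_f$ by (3). Since $u^0/2=\lambda_1\sigma$, (6) gives
$$Ax^*+s(x^*)=b+\varepsilon_2\mathbf 1\le b^1+\varepsilon_2\mathbf 1+\lambda_1\sigma .$$
So the pair is feasible.

For $k\ge2$, consider $x=(x^{k-1}+x^*)/2$ and $u=s(x^*)/2$. Then $x\in X$, and $u\in U_f$ because $C(u)\le4f$. By (7) for $k-1$ and then (6),
$$Ax+u=\tfrac12\big(Ax^{k-1}+b+\varepsilon_2\mathbf 1\big)\le b-\tfrac12u^{k-1}+\varepsilon_2\mathbf 1+\lambda_k\sigma\le b^k+\varepsilon_2\mathbf 1+\lambda_k\sigma .$$
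So this pair is feasible, and $c^Tx^k\ge(c^Tx^{k-1}+c^Tx^*)/2\ge c^Tx^*$. ∎

### C.2 Two Convexity Lemmas

Assume that $b$ is feasible. The first lemma shows that errors proportional to the slack of a good point have little effect on the optimal value.

**Lemma C.3.** *Let $x\in X$ with $s(x)\ge0$. Let $d\ge0$ be a vector, $\alpha\in(0,1)$ and $w\le c^Tx$. If*
$$\mathrm{val}(b+d+\alpha\varepsilon_2\mathbf 1)\le w+(1-\alpha)\varepsilon_1,$$
*then $\mathrm{val}(b+d+\alpha s(x))\le w+\varepsilon_1$.*

*Proof.* Let $z$ be optimal for $b+d+\alpha s(x)$, and put $z'=(1-\alpha)z+\alpha x\in X$. Then
$$Az'\le(1-\alpha)\big(b+d+\alpha s(x)\big)+\alpha\big(b+\varepsilon_2\mathbf 1-s(x)\big)\le b+d+\alpha\varepsilon_2\mathbf 1 .$$
Therefore $(1-\alpha)c^Tz+\alpha w\le c^Tz'\le w+(1-\alpha)\varepsilon_1$. Rearranging gives $c^Tz\le w+\varepsilon_1$. ∎

The second lemma frees half of the optimality tolerance at a constant-factor cost.

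**Lemma C.4.** *Let $(x,\rho,\theta)$ be a certificate of cost $Q$. There is $x'\in X$ with $s(x')>0$, $F(x')\le16F(x)$ and*
$$\mathrm{val}\Big(b+\frac{\sigma}{2\sqrt Q}+\frac{\theta\varepsilon_2}{2}\mathbf 1\Big)\le c^Tx'+\frac{\varepsilon_1}2 .$$

*Proof.* Let $d=\sigma/(2\sqrt Q)+(\theta\varepsilon_2/2)\mathbf 1$. Let $z$ be optimal for $b+d$, and put $x'=(x+z)/2$.

Since $F(x)\le Q$, we have $\sigma/\sqrt Q\le s(x)$. Hence $s(z)\ge\varepsilon_2\mathbf 1-d\ge-s(x)/2$. It follows that $s(x')\ge s(x)/4$ and $F(x')\le16F(x)$.

Since $1/\sqrt Q\le\rho$, the certificate gives $c^Tx\ge\mathrm{val}(b+d)-\varepsilon_1$. Averaging this with $c^Tz=\mathrm{val}(b+d)$ proves the last claim. ∎

### C.3 Proof for Theorem 4.3

**The test.** Condition on everything before step 5 of a round. For each $i$, each of the two events
$$\pm(\tilde b_i-b_i)>u_i/2\tag{8}$$
has probability at most $e^{-\ell}$. If $y\ne0$, then $y^T(\tilde b-b)$ is subgaussian with parameter at most
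$$\sum_{i:\,y_i>0}\frac{y_i^2\sigma_i^2}{8\ell Wp_i}=\frac{(\sigma^Ty)^2}{8\ell W}.$$
So each of the two events
$$\pm y^T(\tilde b-b)>\sigma^Ty/(2\sqrt W)\tag{9}$$
has probability at most $e^{-\ell}$. If $y=0$, these events are empty.

**Correctness.** Let $b$ be arbitrary, and suppose $\hat x$ is unacceptable. There are two cases.

- Some $s_i(\hat x)$ is negative. Fix one such $i$. Passing the test requires $\tilde b_i-b_i>u_i/2$.
- We have $\mathrm{val}(b)>c^T\hat x+\varepsilon_1$. By (2), $\psi(y)+y^Tb>c^T\hat x+\varepsilon_1$. Passing the test requires $y^T(b-\tilde b)>\sigma^Ty/(2\sqrt W)$.

In either case $\hat x$ passes with probability at most $e^{-\ell}=\delta\eta/(4mr^2)$. The sum over $r$ is at most $\delta$, which proves condition 2 of Definition 3.2.

Condition 1 follows once the algorithm stops almost surely for feasible $b$. This is implied by the sample bound below, because a certificate with $\theta>0$ always exists. Indeed, if $z$ is optimal for $b+(\varepsilon_2/2)\mathbf 1$, then
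$$\big(z,\ \varepsilon_2/(4\sigma_{\max}),\ 1/4\big)\tag{10}$$
is a certificate.

**Cost of a round.** We have $K=O(\ln(2m))$ and $\ln(2mK/\eta_j)=O(j\ln(2m/\eta))$. Lemma C.2 gives the following bounds on every run.

- Step 2 draws $O(Km+Wg)=O(Bg)$ samples, since $W\le B$.
- For index $j$ in step 3, Tighten draws $O(Km+Bg/j^2)$ samples. Also $C(2^{-j-1}u^{(j)})\le144B/j^3$, so Est draws $O(m+Bg/j^2)$ samples. There are at most $2^r=B/m$ indices, so the total is $O(Bg)$.
- Step 5 draws at most $m+8\ell(36W+W)=O(Bg)$ samples, since $\ell W\le Bg$.

Thus round $r$ draws $O(2^rmg)$ samples. It solves $O(2^{r/3}K)$ LPs, including the dual LP in step 4.

**Large rounds succeed.** Fix the certificate $(x,\rho,\theta)$ and take $x'$ from Lemma C.4. Let $j=\lceil\log_2(2/\theta)\rceil$ and $\alpha=2^{-j}$, so that $\theta/4<\alpha\le\theta/2\le1/2$. Call round $r$ *large* if
$$2^r\ge j^3,\qquad B\ge16\cdot4^jj^3F(x),\qquad W\ge16Q .\tag{11}$$
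From one round to the next, $B$ doubles and $\ell$ at most doubles. So $W$ is nondecreasing, and it tends to infinity. Hence there is a first large round $r^*$, and all later rounds are large.

Consider a large round, conditioned on the past. Apply Lemma C.2 to each call of Tighten, and the guarantee of Est to each direct call in step 3. The probability that any of these fails is at most $\eta_1+2\sum_{l\ge1}\eta_l\le\eta/2$. Suppose that none fails.

By (11), $F(x')$ is at most both $W$ and $B/(4^jj^3)$. By Lemma C.2, both $\hat x$ and $x^{(j)}$ are defined, and
$$c^T\hat x\ge c^Tx',\qquad c^Tx^{(j)}\ge c^Tx',\qquad u\le s(\hat x),\qquad u^{(j)}\le s(x^{(j)}).$$
Every vector formed in step 3 is at least $b$, and $\bar b^{(j)}\le b+\alpha u^{(j)}$. So
$$b\le\bar b\le b+\alpha s(x^{(j)}).$$

Apply Lemma C.3 to the point $x^{(j)}$, with $d=\sigma/(2\sqrt Q)$ and $w=c^Tx'$. Its hypothesis follows from Lemma C.4, because $\alpha\le\theta/2$ and $1-\alpha\ge1/2$. Since $\sigma/\sqrt W\le d$, we obtain
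$$\mathrm{val}(\bar b+\sigma/\sqrt W)\le\mathrm{val}\big(b+d+\alpha s(x^{(j)})\big)\le c^T\hat x+\varepsilon_1 .$$
The vector $\bar b+\sigma/\sqrt W$ is feasible, so step 4 finds a vector $y$ by strong duality. As $b\le\bar b$, any such $y$ satisfies
$$\psi(y)+y^T(b+\sigma/\sqrt W)\le c^T\hat x+\varepsilon_1 .$$

Together with $u\le s(\hat x)$, this shows that the test can fail only if $b_i-\tilde b_i>u_i/2$ for some $i$, or $y^T(\tilde b-b)>\sigma^Ty/(2\sqrt W)$. By (8) and (9), this has probability at most $(m+1)e^{-\ell}\le\eta/2$. So each large round stops with conditional probability at least $1-\eta$.

**Number of samples.** With probability at least $1-\eta$ the algorithm stops by round $r^*$, having drawn $O(2^{r^*}mg)$ samples. Round $r^*+t$ is reached with probability at most $4^{-t}$ and costs $O(2^{r^*+t}mg)$. So the expectation is also $O(2^{r^*}mg)$.

It remains to bound this quantity. If $r^*=1$, it is $O(mg)$. Otherwise one of the conditions (11) fails in round $r=r^*-1$, and $2^{r^*}mg=2Bg$ for the value of $B$ in that round.

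- If the first fails, then $Bg<mj^3g$.
- If the second fails, then $Bg<256j^3gF(x)/\theta^2$.
- If the third fails, then $Bg<16Q(g+\ell)=O\big(Q(g+L+\ln r)\big)$. When $\ln r\le g+L$, this is $O(Q(g+L))$. Otherwise $2^r\le Bg=O(Q\ln r)$. This forces $r=O(\ln(Q+16))$, and so $Bg=O(Q\ln\ln(Q+16))$.

Since $j=O(\ln(2/\theta))$, each case is within the stated bound. ∎

### C.4 Proofs for Corollaries 4.4 and 4.5

*Proof of Corollary 4.4.* Put $G=\varepsilon_1+\varphi(\varepsilon_2/2)-\varphi(0)$. Then $G\ge\varepsilon_1$ and $\varepsilon_2\varphi'(0)\le\kappa G$.

Choose an acceptable $x_0$ with $s(x_0)>0$ and $F(x_0)\le2F^*$. Let $z$ be optimal for $b+(\varepsilon_2/2)\mathbf 1$, and put $x=(x_0+z)/2$. Then $s(x)\ge s(x_0)/2$, so $F(x)\le8F^*$. Also
$$c^Tx\ge\tfrac12\big(\varphi(0)-\varepsilon_1+\varphi(\varepsilon_2/2)\big)=\varphi(0)+G/2-\varepsilon_1 .$$

Let $\theta=1/(8\kappa)$. By concavity of $\varphi$, and because $\theta\varepsilon_1\le G/8$,
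$$\varphi(2\theta\varepsilon_2)\le\varphi(0)+G/4\le c^Tx+(1-\theta)\varepsilon_1 .$$
Lemma C.3 with $d=\theta\varepsilon_2\mathbf 1$, $\alpha=\theta$ and $w=c^Tx$ now gives
$$\mathrm{val}\big(b+\theta\varepsilon_2\mathbf 1+\theta s(x)\big)\le c^Tx+\varepsilon_1 .$$

For $\rho=\theta/\sqrt{F(x)}$ we have $\rho\sigma\le\theta s(x)$. So $(x,\rho,\theta)$ is a certificate, and its cost is $(1+64\kappa^2)F(x)\le520\kappa^2F^*$. The remaining claims follow from $F^*\le H$ and Theorem 4.3. ∎

*Proof of Corollary 4.5.* The certificate (10) has $F(z)\le4N$ and $\rho^{-2}\le16N$. Thus $H\le20N$, and Theorem 4.3 bounds the expected number of samples by
$$O(NL)+\widetilde O(m+N).\tag{12}$$

Next, take a certificate $(x,\rho,0)$ of cost at most $2H$, and let $\theta=\min\{1,\rho\sigma_{\min}/(2\varepsilon_2)\}$. Since $(\rho/2)\sigma+\theta\varepsilon_2\mathbf 1\le\rho\sigma$, the triple $(x,\rho/2,\theta)$ is a certificate. Its cost is at most $8H$, and
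$$\theta^{-2}\le1+8H\varepsilon_2^2/\sigma_{\min}^2\le1+160M .$$
Theorem 4.3 now gives the bound
$$O(HL)+\widetilde O\big(m+H+H^2\varepsilon_2^2/\sigma_{\min}^2\big).\tag{13}$$

Both (12) and (13) hold for the same algorithm, which proves the first statement. For the second, the minimum of $H^2\varepsilon_2^2/\sigma_{\min}^2$ and $NL$ is at most their geometric mean, which equals $H\sqrt{ML}$. ∎
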